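\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}

\newcommand{\calS}{\mathcal S}
\newcommand{\calA}{\mathcal A}
\newcommand{\calO}{\mathcal O}
\newcommand{\calM}{\mathcal M}
\newcommand{\calK}{\mathcal K}
\newcommand{\calT}{\mathcal T}
\newcommand{\calP}{\mathcal P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}

\title{Some POMDPs with two states have no compact\\ convex hull formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal memoryless policy for a finite horizon partially observed Markov decision process (POMDP) solves a mixed integer linear program whose constraints do not involve the rewards. Cohen and Parmentier tighten this program with valid inequalities. We ask how far such tightening can go when the POMDP is fixed and only the horizon $T$ grows.
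Consider two states, two actions and a single observation, where the state is kept with probability $\lambda$ and is otherwise overwritten by the action. For every $\lambda$ in $(1/2,1)$ outside a set of Hausdorff dimension zero, we prove that a reward-independent linear or semidefinite relaxation needs size $2^{\Omega(T)}$ to be exact for all time-dependent rewards. Moreover, on every such relaxation of subexponential size, branching on the policy variables needs $2^{\Omega(T)}$ nodes for some of these rewards. The same results hold for an explicit POMDP with three states. On these instances, with rewards in $[0,1]$, the smallest relaxation with additive error $\alpha\le 1/T$ has size $\min(2^T,1/\alpha)^{\Theta(1)}$.
The proof combines a recent rank bound of Pelleriti and Pokutta with the smoothness of biased Bernoulli convolutions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

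Many control problems with hidden information have few states and a long horizon. In a \emph{partially observed Markov decision process} (POMDP), a hidden state $S_t\in\calS$ emits an observation $O_t\in\calO$ according to $p(o|s)$. The controller picks an action $A_t\in\calA$ and earns $r_t(S_t,A_t)$, and the next state is drawn according to $p(s'|s,a)$. All three sets are finite. Given the law of $S_0$ and a horizon $T$, the problem is
\begin{equation}\label{pb:pomdp}
\max_{\delta}\ \bbE_{\delta}\Big[\sum_{t=0}^{T} r_t(S_t,A_t)\Big].
\end{equation}
The policy $\delta$ is \emph{history-dependent} if it may use all past observations and actions, and \emph{memoryless} if it uses only $t$ and $O_t$.

\citet{CP22} write the memoryless problem, with arbitrary time-dependent rewards, as a mixed integer linear program (MILP) in the probabilities $\bbP_\delta(S_t=s,A_t=a)$. They add valid inequalities that express conditional independences, as was done for influence diagrams by \citet{PCLOS20}, and they prove that the resulting linear relaxation also bounds the history-dependent value. Their experiments show that a small state space does not make the MILP easy. With $T=20$, the two-state instances \texttt{tiger} and \texttt{web-mall} take $945$ and $1657$ seconds. One may hope that better inequalities would close the gap, at least when there are only two states.

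Known lower bounds leave room for this hope. The classical hardness results for POMDPs \citep{PT87,Littman94,LGM01} encode a formula in a state space that grows with it. The theory of extended formulations \citep{Yannakakis91,FMPTW15,LRS15} gives unconditional bounds, and it now reaches exponential size for semidefinite programs. \citet{KL26} obtain $\exp(\Omega(n/\log^2 n))$ for constraint satisfaction, and \citet{PP26} obtain $\exp(\Omega(n))$, including for knapsack polytopes. These results rely on a hard structure, such as a sparse matrix or a list of weights, that is chosen for each $n$. A fixed two-state POMDP is described by a few numbers and has no room to store such a structure.

We show that the powers of a single transition probability already provide one. Our results concern formulations whose constraints do not depend on the rewards, as is the case for the MILP above and its valid inequalities, and rewards that depend on time.
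\begin{enumerate}
\item We consider a POMDP $\calP_\lambda$ with two states, two actions and one observation. For every $\lambda\in(1/2,1)$ outside a set of Hausdorff dimension zero, any exact linear or semidefinite formulation has size $2^{\Omega(T)}$. The number of states is optimal, and so is the exponent up to a constant factor.
\item For the same values of $\lambda$, we give random rewards on which any formulation of size $2^{cT}$ needs, with high probability, a branch-and-bound tree with more than $2^{cT}$ leaves. Here $c>0$ depends on $\lambda$. The tree branches on the policy variables and may depend on the rewards.
\item Both bounds also hold for an explicit POMDP with three states, whose transition probabilities are multiples of $1/16$.
\item On these instances, with rewards in $[0,1]$, the smallest formulation with additive error $\alpha\le1/T$ has size $\min(2^T,1/\alpha)^{\Theta(1)}$. Up to a polynomial, the best one can do is to list the policies or to put a grid on the beliefs.
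\end{enumerate}
With one observation, memoryless and history-dependent policies have the same value. The bounds therefore limit both uses of the valid inequalities in \citet{CP22}.

The proof uses the rank bound of \citet{PP26}, which applies to strings with bounded independence. Our main step is to find such strings among the action sequences that steer the belief to a given target. We bound their correlations by the Fourier transform of a biased Bernoulli convolution. For $\calP_\lambda$, that transform is controlled by theorems of \citet{Erdos40}, \citet{Kahane71}, \citet{Hochman14} and \citet{Shmerkin14,Shmerkin19}. For the three-state instance, an elementary computation suffices. The branch-and-bound statement is in the tradition of the hard knapsack problems of \citet{Chvatal80}, which concern the natural linear relaxation.

Section~\ref{sec:formulations} defines formulations and branch-and-bound trees. Section~\ref{sec:results} describes the instances and states the bounds. Section~\ref{sec:method} gives the intermediate results and a general criterion that covers both instances. The proofs are collected in Appendix~\ref{app:proofs}.

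\section{Formulations for POMDPs with one observation}
\label{sec:formulations}

We write $[T]=\{0,\ldots,T\}$ and fix an initial belief $b_0$, which is the law of $S_0$. Unless stated otherwise, $|\calO|=1$.

\paragraph{Moments.}
A deterministic policy is then a sequence $(a_0,\ldots,a_T)$, and any other policy, with or without memory, is a mixture of such sequences. Let $b_t$ be the law of $S_t$ under a deterministic policy. Its vector of \emph{moments} is
\[
\mu^t_{sa}=\bbP(S_t=s,A_t=a)=b_t(s)\,\ind[a_t=a],\qquad t\in[T],\ s\in\calS,\ a\in\calA .
\]
The \emph{moment polytope} $\calM^T$ is the convex hull of these $|\calA|^{T+1}$ vectors. For both classes of policies, the value of Problem~\eqref{pb:pomdp} is $w^T(r)=\max_{\mu\in\calM^T}\langle r,\mu\rangle$. The binary policy variables of the MILP are the linear functions $\delta^t_a(\mu)=\sum_s\mu^t_{sa}$.

\paragraph{Formulations.}
A set has a \emph{lift of size $N$} if it is an affine image of a set
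\[
\{\zeta : L(\zeta)=0,\ A(\zeta)\succeq0\},
\]
where $L$ and $A$ are affine and $A(\zeta)$ is a real symmetric matrix of order $N$. A linear program with $N$ inequalities is the case where $A$ is diagonal. The numbers of variables and equations are not restricted, and the coefficients are arbitrary real numbers.

A \emph{formulation of size $N$} is a set $\calK\supseteq\calM^T$ with a lift of size $N$. It may depend on the transition probabilities, on $b_0$ and on $T$, but it does not depend on $r$. For a fixed POMDP, the linear relaxations of \citet{CP22}, with or without their valid inequalities, are formulations of size $O(T)$.

\paragraph{Branch-and-bound trees.}
A \emph{tree} $\calT$ is a binary tree in which each internal node selects a pair $(t,a)$ and imposes $\delta^t_a(\mu)=0$ on one child and $\delta^t_a(\mu)=1$ on the other. The bound of a leaf is the supremum of $\langle r,\mu\rangle$ over the points of $\calK$ that satisfy the equations on its path. We denote by $z(\calK,\calT,r)$ the largest bound of a leaf, so that $z(\calK,\calT,r)\ge w^T(r)$. The tree with one node gives the value $z(\calK,r)$ of the relaxation. We say that $\calK$ has \emph{error at most $\alpha$} if $z(\calK,r)\le w^T(r)+\alpha$ for all rewards with values in $[0,1]$.

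This model covers a solver that separates cuts from a fixed pool, since putting the whole pool in $\calK$ can only improve its bounds. The pool then counts in the size of $\calK$.

\section{Lower bounds for fixed POMDPs}
\label{sec:results}

\subsection{Two instances}

\paragraph{Two states.}
For $\lambda\in(0,1)$, the POMDP $\calP_\lambda$ has $\calS=\calA=\{-1,+1\}$ and
\[
p(s'|s,a)=\lambda\,\ind[s'=s]+(1-\lambda)\,\ind[s'=a].
\]
It models a switch that ignores each command with probability $\lambda$. The belief is described by $m_t=\bbE[S_t]$, and
\begin{equation}\label{eq:mean}
m_{t+1}=\lambda m_t+(1-\lambda)a_t .
\end{equation}

\paragraph{Three states.}
The POMDP $\calP_\star$ has $\calS=\{-1,0,+1\}$ and six actions, $\mathrm{load}(e)$ and $\mathrm{mix}(d,e)$ with $d,e\in\{0,1\}$. From state $s$, the law of the next state $S'$ is determined by the following table.
\[
\begin{array}{l|cc}
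 & \bbP(S'=0) & \bbE[S']\\ \hline
\mathrm{load}(e) & (\ind[s=0]+e)/2 & 0\\
\mathrm{mix}(d,e) & \tfrac34\,\ind[s=0] & s/2+(d\,\ind[s=0]+e)/8
\end{array}
\]
In each case $|\bbE[S']|\le1-\bbP(S'=0)$, so the law exists. All its probabilities are multiples of $1/16$.

\subsection{Size of the formulation and of the tree}

\begin{theo}\label{theo:main}
There is a set $\mathcal E\subset(1/2,1)$ of Hausdorff dimension zero with the following property. Let the POMDP be $\calP_\lambda$ with $\lambda\in(1/2,1)\setminus\mathcal E$, or $\calP_\star$, with any initial belief. There are constants $c,C>0$ and, for every large enough $T$, a random time-dependent reward $r$ with values in $[0,1]$, such that the following holds for every formulation $\calK$ of size at most $2^{cT}$. With probability at least $1-2^{-cT}$, all trees $\calT$ with at most $2^{cT}$ leaves satisfy
\[
z(\calK,\calT,r)\ \ge\ w^T(r)+2^{-CT}.
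\]
\end{theo}

The law of $r$ does not depend on $\calK$, and the tree may be chosen after seeing $r$. Taking the tree with one node shows that every lift of $\calM^T$ has size greater than $2^{cT}$, although this polytope has dimension $O(T)$. Two states are necessary: with one state, $\calM^T$ is a product of simplices.

\subsection{Tightness of the bounds}

Listing the policies gives a lift of $\calM^T$ of size $|\calA|^{T+1}$. Hence only the constant $c$ in the exponent can be improved. The gap in Theorem~\ref{theo:main} also has to be exponentially small, because beliefs can be rounded to a grid. Grids are a classical tool for POMDPs \citep{Lovejoy91}, and we record the version that we need.

\begin{prop}\label{prop:grid}
Fix a POMDP with one observation. For all $T\ge1$ and $\alpha\in(0,1]$, there is a linear formulation with error at most $\alpha$ and size $O\big(T\,(T^2/\alpha)^{|\calS|-1}\big)$.
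\end{prop}

\begin{coro}\label{coro:tradeoff}
For a POMDP as in Theorem~\ref{theo:main}, let $N(T,\alpha)$ be the smallest size of a formulation with error at most $\alpha$. For large $T$, uniformly in $0\le\alpha\le1/T$,
\[
\log N(T,\alpha)=\Theta\big(\min\{T,\log(1/\alpha)\}\big).
\]
The same estimate holds if only linear formulations are allowed.
\end{coro}

\paragraph{Informative observations.}
The bound on exact lifts also holds for memoryless policies with a sensor that sometimes fails. Let $\lambda\in(1/2,1)\setminus\mathcal E$, and equip $\calP_\lambda$ with any observation kernel that has a symbol $o^\circ$ with $p(o^\circ|+1)=p(o^\circ|-1)=p_0>0$. The MILP of \citet{CP22} has variables $\delta^t_{a|o}$ and $\mu^t_{soa}=\bbP(S_t=s,O_t=o,A_t=a)$. In the convex hull of its feasible points, consider the face on which action $+1$ is taken at time $0$ and after every observation other than $o^\circ$. If $a_t$ is the action taken after $o^\circ$ at time $t\ge1$, then
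\[
m_{t+1}=\lambda m_t+(1-\lambda)(1-p_0+p_0a_t),\qquad
\mu^t_{so^\circ a}=p_0\,\ind[a_t=a]\,\frac{1+sm_t}{2}.
\]
Thus $m_t$ is $p_0$ times a solution of~\eqref{eq:mean} started at time $1$, plus a term that depends only on $t$. The face therefore maps linearly onto the polytope $\calM^{T-1}$ of $\calP_\lambda$, and every lift of the convex hull has size $2^{\Omega(T)}$.

\paragraph{What is not covered.}
We cannot name a specific $\lambda$ outside $\mathcal E$, which is why we include $\calP_\star$. We do not know the size of the smallest lift of $\calM^T$ when $\lambda\le1/2$. Our rewards vary with time, so the theorem does not apply to the benchmark instances of \citet{CP22}, nor to the discounted stationary rewards used by their rolling horizon policy. Finally, the model excludes cuts derived from the objective and branching on general disjunctions.

\section{From beliefs to Bernoulli convolutions}
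\label{sec:method}

The hard rewards ask the controller to follow a random schedule of actions while bringing the final belief very close to a target. Few action sequences reach the target, and none of them is close to the schedule. However, these sequences carry a law under which most actions look independent, and this prevents a small relaxation from proving that the schedule is out of reach.

\subsection{Rewarding the final belief}

An expected reward is linear in the belief, whereas aiming at a target calls for a quadratic penalty. Time-dependent rewards can produce one. Call two actions $a,a'$ \emph{parallel} if $p(\cdot|s,a)-p(\cdot|s,a')$ does not depend on $s$.

\begin{lem}\label{lem:quadratic}
For each $t\in[T]$, let $\calA_t$ be a nonempty set of pairwise parallel actions. Let $q$ be a polynomial of degree at most two with $|q(b)|\le Q$ for all beliefs $b$. There are rewards $r^q$, with $|r^q_t(s,a)|\le3Q$, under which every deterministic policy in $\prod_t\calA_t$ has value $q(b_{T+1})$.
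\end{lem}

\subsection{Smooth weights}

\begin{defi}\label{def:smooth}
Let $\kappa\in(0,1)$. A real sequence $(\omega_j)_{j\ge0}$ is \emph{$\kappa$-smooth} if $|\omega_j|\le\kappa^j$ for all $j$ and there are $\theta,\sigma\in(0,1)$ such that
\begin{equation}\label{eq:smooth}
\int_\bbR\Phi(\xi)\,(1+|\xi|^\sigma)\,d\xi<\infty,
\quad\text{where}\quad
\Phi(\xi)=\prod_{j\ge0}\varphi_\theta(\omega_j\xi),\quad
\varphi_\theta=\cos^2+\,\theta\sin^2 .
\end{equation}
\end{defi}

The function $\Phi$ is the squared modulus of the characteristic function of $\sum_j\pm\omega_j$, where the signs are independent with mean $\sqrt\theta$. For $\omega_j=\lambda^j$, the law of this sum is a \emph{biased Bernoulli convolution}. Condition~\eqref{eq:smooth} says that it has a density with a fractional derivative in $L^2$.

We index $x\in\{\pm1\}^n$ by $0,\ldots,n-1$ and write $W(x)=\sum_{j<n}\omega_jx_j$.

\begin{defi}\label{def:realize}
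A POMDP with one observation and a given initial belief \emph{realizes} a $\kappa$-smooth sequence if, for some constant $C_0$ and every large $T$, there exist:
\begin{itemize}
\item sets $\calA_0,\ldots,\calA_T$, each made of one action or of two parallel actions, where the number $n$ of pairs is at least $T/2$;
\item a numbering of the pairs by $0,\ldots,n-1$ and a labeling of each pair by $\pm1$, which identify $\prod_t\calA_t$ with $\{\pm1\}^n$;
\item an affine function $X$, with $|X(b)|\le2^{C_0T}$ for all beliefs $b$, such that the final belief of every policy $x\in\{\pm1\}^n$ satisfies $|X(b_{T+1})-W(x)|\le\kappa^n$.
\end{itemize}
\end{defi}

\begin{prop}\label{prop:two}
For all $\lambda\in(1/2,1)$ outside a set of Hausdorff dimension zero, the sequence $(\lambda^j)_{j\geq 0}$ is $\lambda$-smooth, and $\calP_\lambda$ realizes it from any initial belief.
\end{prop}

\begin{prop}\label{prop:three}
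For almost every $v\in[0,1]$, the sequence $(\frac12,\frac v2,\frac14,\frac v4,\ldots)$ is $2^{-1/2}$-smooth, and $\calP_\star$ realizes it from any initial belief.
\end{prop}

The number $v$ only affects the sets $\calA_t$ and the function $X$, and hence the rewards. The POMDP $\calP_\star$ does not depend on it.

\subsection{Policies that reach a target}

For a set $U$ of indices and a law $\nu$ on $\{\pm1\}^n$, let $\chi_U(x)=\prod_{j\in U}x_j$ and $\hat\nu(U)=\bbE_\nu[\chi_U]$. We denote by $H$ the binary entropy. Recall that an $n$-element set has at most $2^{H(\eta)n}$ subsets of size at most $\eta n$ when $\eta\le1/2$.

\begin{lem}\label{lem:target}
Let $(\omega_j)$ be $\kappa$-smooth with parameters $\theta,\sigma$, and let $\eta\in(0,1/2)$ satisfy $2^{H(\eta)}\le\kappa^{-1/4}$. There is a constant $C_1$ such that, for all integers $n\ge1$ and $0\le\ell\le n$, there are a target $\tau$ with $|\tau|\le1/(1-\kappa)$ and a law $\nu$ on $\{\pm1\}^n$ with the following properties.
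\begin{enumerate}
\item[(a)] Every $x$ in the support of $\nu$ satisfies $|W(x)-\tau|\le C_1\kappa^n$.
\item[(b)] $\sum_U\theta^{|U|}\hat\nu(U)^2\le C_1$.
\item[(c)] $\sum_{U\not\subseteq\{0,\ldots,\ell-1\}}\theta^{|U|}\hat\nu(U)^2\le C_1\kappa^{\sigma\ell}$.
\item[(d)] Let $y$ be uniform in $\{\pm1\}^n$. With probability at least $1-C_1\kappa^{n/4}$, every $x\in\{\pm1\}^n$ with $|W(x)-\tau|\le\kappa^{n/2}$ satisfies $\langle x,y\rangle\le(1-2\eta)n$.
\end{enumerate}
\end{lem}

Property (d) will bound the optimal value from above. Properties (b) and (c) will bound the relaxations from below through the next lemma, which we deduce from the theorem of \citet{PP26}.

\begin{lem}\label{lem:width}
For all $\eta,\rho\in(0,1)$ there is $c_0>0$ such that the following holds for large $m$. Let $Z\subseteq[-1,1]^m$ have a lift of size at most $2^{c_0m}$. Suppose that $Z$ contains the support of a law $\nu$ on $\{\pm1\}^m$ with $|\hat\nu(U)|\le2^{-\rho m}$ whenever $1\le|U|\le\rho m$. Then, for $y$ uniform in $\{\pm1\}^m$,
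\[
\bbP\Big(\sup_{x\in Z}\langle x,y\rangle\le(1-\eta)m\Big)\le e^{-\eta^2m/8}.
\]
\end{lem}

The failure probability is small enough for a union bound over all the leaves that matter. This is what allows the tree to depend on the rewards.

\begin{theo}\label{theo:general}
The conclusion of Theorem~\ref{theo:main} holds for every POMDP with one observation and initial belief that realizes a $\kappa$-smooth sequence for some $\kappa\in(0,1)$.
\end{theo}

Theorem~\ref{theo:main} follows from Theorem~\ref{theo:general} and Propositions~\ref{prop:two} and~\ref{prop:three}.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Results used from the literature}

\paragraph{Lifts.}
The \emph{psd rank} of a nonnegative matrix $M$ is the least order of real positive semidefinite matrices $P_i,Q_j$ with $M_{ij}=\operatorname{tr}(P_iQ_j)$. A finite list of strings in $\{\pm1\}^m$, with repetitions allowed, is \emph{$k$-wise uniform} if a uniformly chosen entry is uniformly distributed on every set of at most $k$ coordinates. We write $d_H$ for the Hamming distance.

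\begin{enumerate}
\item[(R1)] \citep[see also \citealp{PP26}, Theorem~2.4]{GPT13,BPZ19}. If $Z$ has a lift of size $N$, the points $x^j$ belong to $Z$, and the affine functions $g_i$ are nonnegative on $Z$, then the matrix $(g_i(x^j))$ has psd rank at most $N+1$.
\item[(R2)] \citep[Example~1.2 and Corollary~3.6]{PP26}. There are absolute constants $c',c''>0$ with the following property. Let $k\ge1$ and $0<\epsilon\le1$. Let $(y^i)$ and $(x^j)$ be $2k$-wise uniform lists in $\{\pm1\}^m$ such that $M_{ij}=d_H(y^i,x^j)/m-\epsilon$ is nonnegative for all $i,j$. Then
\[
\epsilon\exp(c'k\epsilon^{3/2})\le c''\,(\operatorname{rank}_{\mathrm{psd}}M)^2 .
\]
\end{enumerate}

\paragraph{Self-similar measures.}
Given a finitely supported law $\Delta$ on $\bbR$ and $\varrho\in(0,1)$, let $\Gamma(\Delta,\varrho)$ be the law of $\sum_{i\ge0}\varrho^iD_i$, where the $D_i$ are independent with law $\Delta$. For a finite set $D\subset\bbR$, say that $(D,\varrho)$ is \emph{separated} if there is $R>0$ such that, for infinitely many $n$, every nonzero polynomial $P$ of degree at most $n$ with coefficients in $D$ satisfies $|P(\varrho)|\ge\varrho^{Rn}$. The \emph{$L^2$ dimension} of a law $\Gamma$ is $\liminf_m-\frac1m\log_2\sum_I\Gamma(I)^2$, where $I$ ranges over the dyadic intervals of length $2^{-m}$. We write $\hat\Gamma(\xi)=\int e^{i\xi u}\,d\Gamma(u)$.

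\begin{enumerate}
\item[(R3)] \citep[for biased signs, see \citealp{Shmerkin14}, Section~2]{Erdos40,Kahane71}. Let $\Delta$ give mass $3/4$ to $+1$ and $1/4$ to $-1$. For all $\varrho\in(0,1)$ outside a set of Hausdorff dimension zero, the Fourier transform of $\Gamma(\Delta,\varrho)$ is $O(|\xi|^{-\sigma})$ for some $\sigma>0$.
\item[(R4)] \citep[see \citealp{Shmerkin19}, Section~6]{Hochman14}. The pair $(\{-1,0,1\},\varrho)$ is separated for all $\varrho\in(0,1)$ outside a set of Hausdorff dimension zero.
\item[(R5)] \citep[Theorem~6.2, with $q=2$]{Shmerkin19}. If $(\operatorname{supp}\Delta-\operatorname{supp}\Delta,\varrho)$ is separated, then the $L^2$ dimension of $\Gamma(\Delta,\varrho)$ is $\min\{1,\log(\sum_u\Delta(u)^2)/\log\varrho\}$.
\end{enumerate}

\subsection{Proofs of Section~\ref{sec:method}}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Choose a reference action in each $\calA_t$, and let $P_t$ be the linear map that sends a belief to the next belief under this action. Since the actions of $\calA_t$ are parallel, each $a\in\calA_t$ sends a belief $b$ to $P_tb+e_t(a)$, for a vector $e_t(a)$ that does not depend on $b$.

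Set $q_{T+1}=q$ and $q_t=q_{t+1}\circ P_t$. These polynomials have degree at most two and are bounded by $Q$ on beliefs. For $a\in\calA_t$, the function
\[
b\ \longmapsto\ q_{t+1}(P_tb+e_t(a))-q_{t+1}(P_tb)
\]
is affine, because the quadratic terms cancel. Let $r^q_t(s,a)$ be its value at the belief concentrated on $s$. This value is at most $2Q$ in absolute value. Put $r^q_t(s,a)=0$ for $a\notin\calA_t$. A policy in $\prod_t\calA_t$ earns
\[
\sum_sb_t(s)\,r^q_t(s,a_t)=q_{t+1}(b_{t+1})-q_t(b_t)
\]
at time $t$. The sum over $t$ is $q(b_{T+1})-q_0(b_0)$. It remains to add the constant $q_0(b_0)$ to $r^q_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
We use the splitting of \citet{Shmerkin14}, in which one factor gives Fourier decay and the other has full dimension. Discard the values of $\lambda$ that are exceptional in (R4), and those for which some power $\lambda^k$, $k\ge1$, is exceptional in (R3). They form a countable union of sets of Hausdorff dimension zero.

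For a remaining $\lambda\in(1/2,1)$, choose $0<\theta<\min\{1/4,2\lambda-1\}$, and then $k\ge2$ such that $((1+\theta)/2)^{k-1}\le\lambda^k$. Write $\Phi=\Phi_1\Phi_2$, where $\Phi_1$ collects the indices $j$ divisible by $k$. Since $\varphi_\theta\le\varphi_{1/4}$, (R3) with $\varrho=\lambda^k$ gives $\Phi_1(\xi)=O(|\xi|^{-2\sigma})$ for some $\sigma\in(0,1)$.

Next, $\Phi_2=|\hat\Gamma|^2$ for $\Gamma=\Gamma(\Delta,\lambda^k)$, where $\Delta$ is the law of $\sum_{j=1}^{k-1}\pm\lambda^j$ with independent signs of mean $\sqrt\theta$. By (R4), $\lambda$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. The $2^{k-1}$ sums are therefore distinct, and
\[
\sum_u\Delta(u)^2=\Big(\frac{1+\theta}2\Big)^{k-1}\le\lambda^k .
\]
Consider a nonzero polynomial of degree at most $n'$ with coefficients in $\operatorname{supp}\Delta-\operatorname{supp}\Delta$. Its value at $\lambda^k$ is $2P(\lambda)$, where $P$ is nonzero, has degree at most $k(n'+1)$, and has coefficients in $\{-1,0,1\}$. Take $n'=\lfloor n/k\rfloor-1$ for the large integers $n$ given by (R4). Then $|2P(\lambda)|\ge\lambda^{Rn}\ge(\lambda^k)^{2Rn'}$. Hence (R5) applies, and $\Gamma$ has $L^2$ dimension one.

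Summing over dyadic scales shows that the energy $\iint|u-u'|^{-(1-\sigma)}\,d\Gamma(u)\,d\Gamma(u')$ is finite. By the Fourier formula for energies \citep[Lemma~12.12]{Mattila95}, it is a positive multiple of $\int\Phi_2(\xi)|\xi|^{-\sigma}d\xi$. Together with the decay of $\Phi_1$ and the bound $\Phi\le1$, this proves~\eqref{eq:smooth}.

For the realization, the two actions of $\calP_\lambda$ are parallel. Take $\calA_t=\calA$, $n=T+1$ and $x_j=a_{T-j}$. By~\eqref{eq:mean}, $W(x)=(m_{T+1}-\lambda^{T+1}m_0)/(1-\lambda)$. This is an affine function of $b_{T+1}$, bounded by $2/(1-\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
The sequence satisfies $|\omega_j|\le2^{-j/2}$. We prove~\eqref{eq:smooth} with $\theta=\sigma=1/4$ by averaging over $v$, as in the proof of the projection theorem by \citet{Kaufman68}. We have $\Phi(\xi)=\Psi(\xi)\Psi(v\xi)$, where
\[
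\Psi(\xi)=\prod_{i\ge1}\Big(\frac58+\frac38\cos(2^{1-i}\xi)\Big).
\]
Bound $\Psi$ by the product of its first $L$ factors and expand. A nonempty signed sum of distinct powers of two is nonzero, so only the constant term contributes to the integral over $[0,2^L\pi]$. Hence $\int_0^{2^L\pi}\Psi\le2^L\pi(5/8)^L$. For $2^{L-1}\pi\le\xi\le2^L\pi$, it follows that $\int_0^1\Psi(v\xi)\,dv\le2(5/8)^L$. Therefore
\[
\int_0^1\!\!\int_{2^{L-1}\pi}^{2^L\pi}\Phi(\xi)(1+\xi^{1/4})\,d\xi\,dv
=O\Big(\big(2^{5/4}\cdot\tfrac{25}{64}\big)^L\Big).
\]
Since $2^{5/4}\cdot25/64<0.93$, the sum over $L\ge1$ is finite. As $\Phi$ is even and at most one, \eqref{eq:smooth} holds for almost every $v$.

For the realization, let $L=\lfloor(T+1)/3\rfloor$ and $n=2L$. Since $2^Lv<(3/2)^{2L}$, the greedy expansion in base $3/2$ gives digits $d_0,\ldots,d_{2L-1}\in\{0,1\}$ such that
\[
V=2^{-L}\sum_{t<2L}d_t(3/2)^t\quad\text{satisfies}\quad|V-v|\le2^{-L}.
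\]
We allow the following actions, in this order:
\begin{itemize}
\item $\mathrm{load}(0)$ during $T+1-3L$ periods;
\item $\mathrm{load}(e_L),\ldots,\mathrm{load}(e_1)$, with free bits $e_i$;
\item $\mathrm{mix}(d_t,e'_{L-t})$ for $t=0,\ldots,L-1$, with free bits $e'_i$;
\item $\mathrm{mix}(d_t,0)$ for $t=L,\ldots,2L-1$.
\end{itemize}
In each free period, the two allowed actions are parallel. After the load actions, the state has mean zero, and it equals $0$ with probability $u=u_0+\sum_{i=1}^L2^{-i}e_i$, where $u_0$ does not depend on the bits. After $t$ mix actions, this probability is $(3/4)^tu$. Unrolling the recursion for the mean gives
\[
\bbE[S_{T+1}]=2^{-2L-2}\Big(\sum_{t<2L}d_t(3/2)^t\,u+\sum_{t<L}2^te'_{L-t}\Big)
=2^{-L-2}\Big(Vu+\sum_{i=1}^L2^{-i}e'_i\Big).
\]
Set $x_{2i-2}=2e'_i-1$ and $x_{2i-1}=2e_i-1$. Subtracting a bounded constant from $2^{L+3}\bbE[S_{T+1}]$ yields an affine function $X$ with
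\[
X(b_{T+1})=\sum_{i=1}^L2^{-i}(x_{2i-2}+Vx_{2i-1}).
\]
It is $O(2^L)$ on beliefs, and $|X(b_{T+1})-W(x)|\le|V-v|\le2^{-n/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
In this proof, implicit constants do not depend on $n$ or $\ell$. Let $\varepsilon=(\varepsilon_j)_{j\ge0}$ be independent uniform signs, and let $Y=\sum_j\omega_j\varepsilon_j$. We will take for $\nu$ the law of the first $n$ signs given $Y=\tau$.

For a finite set $U$ of indices, the Fourier transform of the signed measure $\bbE[\chi_U(\varepsilon)\ind[Y\in\cdot\,]]$ has squared modulus
\[
G_U(\xi)=\prod_{j\in U}\sin^2(\omega_j\xi)\prod_{j\notin U}\cos^2(\omega_j\xi).
\]
For fixed $\xi$, let $\mathbf U$ contain each $j$ independently with probability $\theta\sin^2(\omega_j\xi)/\varphi_\theta(\omega_j\xi)$. Then
\[
\theta^{|U|}G_U(\xi)=\Phi(\xi)\,\bbP(\mathbf U=U).
\]
Since $\varphi_\theta\ge\theta$, the probability that $j\in\mathbf U$ is at most $\kappa^{2j}\xi^2$. It follows that $\sum_U\theta^{|U|}G_U\le\Phi$ and, using $\min\{1,u\}\le u^{\sigma/2}$, that
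\[
\sum_{U\not\subseteq\{0,\ldots,\ell-1\}}\theta^{|U|}G_U(\xi)
\le\Phi(\xi)\min\Big\{1,\frac{\kappa^{2\ell}\xi^2}{1-\kappa^2}\Big\}
=O\big(\kappa^{\sigma\ell}\,\Phi(\xi)\,|\xi|^\sigma\big).
\]
By~\eqref{eq:smooth} and Plancherel's theorem, each of these signed measures has a density $f_U\in L^2(\bbR)$, and
\begin{equation}\label{eq:plancherel}
\int\sum_U\theta^{|U|}f_U^2=O(1),\qquad
\int\sum_{U\not\subseteq\{0,\ldots,\ell-1\}}\theta^{|U|}f_U^2=O(\kappa^{\sigma\ell}).
\end{equation}

Let $\psi(\tau)$ be the probability over $y$ that the event in (d) fails for the target $\tau$. For fixed $y$, at most $2^{H(\eta)n}$ strings $x$ satisfy $\langle x,y\rangle>(1-2\eta)n$. Each causes a failure on an interval of targets of length $2\kappa^{n/2}$. Hence
\begin{equation}\label{eq:volume}
\int\psi\le2\kappa^{n/2}\,2^{H(\eta)n}\le2\kappa^{n/4}.
\end{equation}

The function $f=f_\emptyset$ is the density of $Y$, and $|Y|\le1/(1-\kappa)$. So there is $g>0$, independent of $n$ and $\ell$, such that the set of $\tau$ with $|\tau|\le1/(1-\kappa)$ and $f(\tau)\ge g$ has Lebesgue measure at least $g$. By Markov's inequality, each of the three integrands in~\eqref{eq:plancherel} and~\eqref{eq:volume} exceeds $4/g$ times its integral on a set of measure at most $g/4$. Removing these three sets leaves a set of targets of positive measure.

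For $x\in\{\pm1\}^n$, let $f^x$ be the density of the measure $\bbP((\varepsilon_j)_{j<n}=x,\ Y\in\cdot\,)$. For almost every $\tau$, we have $f_U(\tau)=\sum_x\chi_U(x)f^x(\tau)$ for all $U\subseteq\{0,\ldots,n-1\}$, and $f^x(\tau)=0$ whenever $|W(x)-\tau|>\kappa^n/(1-\kappa)$. Choose such a $\tau$ among the remaining targets, and set $\nu(x)=f^x(\tau)/f(\tau)$. Then (a) holds. Since $\hat\nu(U)=f_U(\tau)/f(\tau)$ and $f(\tau)\ge g$, the three Markov bounds give (b), (c) and (d).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
We first pass from small correlations to exact uniformity without enlarging the support. We use the standard separation argument for supports of $k$-wise uniform laws \citep[see][]{AH11}.

\emph{Claim.} Let $D$ be the number of sets $U$ with $1\le|U|\le2k$. If a law $\nu'$ on $\{\pm1\}^m$ satisfies $|\hat\nu'(U)|\le\epsilon$ for $1\le|U|\le4k$, and $2\epsilon D<1$, then there is a $2k$-wise uniform list with entries in the support of $\nu'$.

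Consider the vectors $(\chi_U(x))_{1\le|U|\le2k}$ for $x$ in the support. If their convex hull contains the origin, then it does so with rational weights, and these weights give the list. Otherwise, some polynomial $P=\sum_{1\le|U|\le2k}c_U\chi_U$ with $\sum c_U^2=1$ is positive on the support. Since $\sum|c_U|\le\sqrt D$, we have $P\le\sqrt D$ and
\[
1-\epsilon D\le\bbE_{\nu'}[P^2]\le\sqrt D\;\bbE_{\nu'}[P]\le\epsilon D .
\]
This contradicts $2\epsilon D<1$ and proves the claim.

Let $h(y)=\sup_{x\in Z}\langle x,y\rangle$. Changing one coordinate of $y$ changes $h$ by at most $2$. By McDiarmid's inequality, a deviation of $h$ from its mean by at least $u$ in a given direction has probability at most $e^{-u^2/(2m)}$. It therefore suffices to prove that $\bbE[h]\ge(1-\eta/2)m$.

Suppose not. Then the set $G=\{y:h(y)\le(1-\eta/4)m\}$ has probability at least $1-e^{-\eta^2m/32}$. For large $m$, every $\chi_U$ with $U\ne\emptyset$ has mean at most $2e^{-\eta^2m/32}$ in absolute value under the uniform law on $G$. Choose $\beta>0$ with $4\beta\le\rho$ and $H(2\beta)<\min\{\rho,\eta^2/32\}$, and let $k=\lfloor\beta m\rfloor$. Then $D\le2^{H(2\beta)m}$. For large $m$, the claim applies both to the uniform law on $G$ and to $\nu$. We obtain $2k$-wise uniform lists $(y^i)$ in $G$ and $(x^j)$ in $Z\cap\{\pm1\}^m$. By the definition of $G$, the matrix
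\[
M_{ij}=\frac12\Big(1-\frac\eta4-\frac{\langle x^j,y^i\rangle}m\Big)=\frac{d_H(y^i,x^j)}m-\frac\eta8
\]
has the form required in (R1). Its psd rank is thus at most $2^{c_0m}+1$. By (R2), its psd rank is at least $2^{\tilde cm}$ for large $m$, where $\tilde c>0$ depends only on $\eta$ and $\rho$. Taking $c_0=\tilde c/2$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:general}]
Let $\kappa,\theta,\sigma$ be the parameters of the sequence. We choose the other constants in the following order.
\begin{itemize}
\item Take $\eta$ as in Lemma~\ref{lem:target}, and define $\rho_0>0$ by $\kappa^{\sigma\eta/16}=2^{-4\rho_0}$.
\item Take $\beta\in(0,\eta/8]$ with $\theta^{-\beta}\le2^{\rho_0}$ and $H(\beta)+\beta\le\eta^2/256$.
\item Let $\rho=\min\{\rho_0,\beta\}$, and let $c_0$ be given by Lemma~\ref{lem:width} for the parameters $\eta/4$ and $\rho$.
\item Take $0<c_1<\min\{\rho_0,\ c_0/2,\ \frac\beta2\log_2(1+\theta)\}$.
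\end{itemize}
Let $T$ be large, and take $\calA_t$, $n$ and $X$ from Definition~\ref{def:realize}. Apply Lemma~\ref{lem:target} with $\ell=\lfloor\eta n/8\rfloor$ to get $\tau$ and $\nu$. Let $\calK$ be a formulation of size at most $2^{c_1n}$.

\emph{Step 1: the rewards.}
If pair number $j$ is $\calA_t=\{a^+,a^-\}$, put $x_j(\mu)=\delta^t_{a^+}(\mu)-\delta^t_{a^-}(\mu)$. Let $r^q$ be given by Lemma~\ref{lem:quadratic} for
\[
q=8\kappa^{-n}(X-\tau)^2,
\]
and let $\Lambda=2+(T+1)\max|r^q|$. For $y$ uniform in $\{\pm1\}^n$, define rewards $r^y$ by
\[
\langle r^y,\mu\rangle=\frac1n\sum_{j<n}y_jx_j(\mu)-\langle r^q,\mu\rangle-\Lambda\sum_{t\in[T]}\sum_{a\notin\calA_t}\delta^t_a(\mu).
\]
Their entries are at most $2\Lambda$ in absolute value, and $\Lambda=2^{O(T)}$.

\emph{Step 2: the optimal value.}
Assume that the event in Lemma~\ref{lem:target}(d) holds. A deterministic policy outside $\prod_t\calA_t$ has value at most $-1$, by the choice of $\Lambda$. A policy $x\in\{\pm1\}^n$ has value $\langle x,y\rangle/n-q(b_{T+1})$. If $|W(x)-\tau|>\kappa^{n/2}$, then $|X(b_{T+1})-\tau|\ge\kappa^{n/2}/2$. In that case $q(b_{T+1})\ge2$, and the value is at most $-1$. Otherwise the value is at most $1-2\eta$ by (d). Hence
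\begin{equation}\label{eq:sound}
w^T(r^y)\le1-2\eta .
\end{equation}
For later use, (a) shows that every $x$ in the support of $\nu$ satisfies
\begin{equation}\label{eq:penalty}
q(b_{T+1})\le8(C_1+1)^2\kappa^n\le\eta/4 .
\end{equation}

\emph{Step 3: heavy subcubes.}
Call a subcube $F=\{x:x_j=\bar x_j\text{ for all }j\in J\}$ \emph{heavy} if $\nu(F)\ge2^{-c_1n}$. The function $\prod_{j\in J}(1+\theta\bar x_jx_j)$ is nonnegative and equals $(1+\theta)^{|J|}$ on $F$. Taking its mean under $\nu$, and using the Cauchy--Schwarz inequality and (b), we get
\[
\nu(F)(1+\theta)^{|J|}\le\sum_{U\subseteq J}\theta^{|U|}|\hat\nu(U)|\le\sqrt{C_1}\,(1+\theta)^{|J|/2}.
\]
By the choice of $c_1$, a heavy subcube has $|J|\le\beta n$. In particular, there are at most $2^{(H(\beta)+\beta)n}\le2^{\eta^2n/256}$ heavy subcubes.

Fix a heavy $F$. Let $I=\{\ell,\ldots,n-1\}\setminus J$ and $m=|I|$, so that $m\ge(1-\eta/4)n\ge n/2$. Let $\nu_F$ be the law of $(x_j)_{j\in I}$ under $\nu$ conditioned on $F$. We have $\ind_F=2^{-|J|}\sum_{U'\subseteq J}\chi_{U'}(\bar x)\chi_{U'}$. If $U\subseteq I$ and $1\le|U|\le\beta n$, then every set $U\cup U'$ with $U'\subseteq J$ appears in the sum in (c) and has size at most $2\beta n$. Therefore
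\begin{equation}\label{eq:bias}
|\hat\nu_F(U)|\le2^{c_1n}\,\theta^{-\beta n}\sqrt{C_1\kappa^{\sigma\ell}}=O(2^{-2\rho_0n}),
\end{equation}
which is at most $2^{-\rho m}$ for large $T$.

\emph{Step 4: the relaxation on a heavy subcube.}
Let $\calK_F$ be the set of $\mu\in\calK$ that satisfy the following constraints:
\begin{itemize}
\item each variable $\delta^t_a$ that is constant on the policies of $F$ takes that constant value;
\item $\sum_a\delta^t_a(\mu)=1$ for all $t$;
\item $-1\le x_j(\mu)\le1$ for all $j$, and $\langle r^q,\mu\rangle\le\eta/4$.
\end{itemize}
The first constraints include $\delta^t_a(\mu)=0$ for $a\notin\calA_t$. Let $Z_F\subseteq[-1,1]^I$ be the image of $\calK_F$ under $\mu\mapsto(x_j(\mu))_{j\in I}$. This set does not depend on $y$. It has a lift of size at most $2^{c_1n}+2n+1\le2^{c_0m}$, and it contains the support of $\nu_F$ by~\eqref{eq:penalty}.

By~\eqref{eq:bias} and $\rho m\le\beta n$, Lemma~\ref{lem:width} applies. Except with probability $e^{-\eta^2m/128}\le e^{-\eta^2n/256}$, some $\mu\in\calK_F$ satisfies $\sum_{j\in I}y_jx_j(\mu)>(1-\eta/4)m$. For this point,
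\begin{equation}\label{eq:fooled}
\langle r^y,\mu\rangle\ge\Big(1-\frac\eta4\Big)\frac mn-\frac{n-m}n-\frac\eta4\ge\Big(1-\frac\eta4\Big)^2-\frac\eta2\ge1-\eta .
\end{equation}
By a union bound, with probability at least $1-C_1\kappa^{n/4}-(2/e)^{\eta^2n/256}$, inequality~\eqref{eq:sound} holds and every heavy $F$ has a point $\mu\in\calK_F$ satisfying~\eqref{eq:fooled}.

\emph{Step 5: the tree.}
Fix such a $y$ and a tree $\calT$ with at most $2^{c_1n}$ leaves. Each policy $x\in\{\pm1\}^n$ satisfies the equations of exactly one leaf, and the policies of a leaf form a subcube or the empty set. Some leaf therefore has a heavy subcube $F$. The equations on its path hold for all policies of $F$, so they hold on $\calK_F$. By~\eqref{eq:sound} and~\eqref{eq:fooled}, a feasible point of this leaf has value at least $w^T(r^y)+\eta$.

Finally, let $r=(r^y+2\Lambda)/(4\Lambda)$, which has values in $[0,1]$. On $\calM^T$ and on $\calK_F$, the moments of each period sum to one. On both sets, the objective thus undergoes the same affine change, and
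\[
z(\calK,\calT,r)\ge w^T(r)+\frac{\eta}{4\Lambda}\ge w^T(r)+2^{-CT}
\]
for a suitable constant $C$. Since $n\ge T/2$, every sufficiently small $c>0$ gives the stated bounds on the size, the number of leaves and the probability.
\end{proof}

\subsection{Proofs of Section~\ref{sec:results}}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Let $M=\lceil2|\calS|(T+1)^2/\alpha\rceil$. Fix a rule that rounds each belief to a belief whose entries are multiples of $1/M$, at $\ell_1$ distance at most $|\calS|/M$. For a deterministic policy, define $\tilde b_0$ by rounding $b_0$, and $\tilde b_{t+1}$ by rounding the image of $\tilde b_t$ under $a_t$. Transition kernels do not increase $\ell_1$ distances, so $\|\tilde b_t-b_t\|_1\le(t+1)|\calS|/M$. The vector $\tilde\mu^t_{sa}=\tilde b_t(s)\ind[a_t=a]$ is therefore within $\ell_1$ distance $\alpha/2$ of the moments of the policy.

Deterministic policies correspond to the paths of a layered graph whose nodes are the pairs $(t,\tilde b)$ and which has at most $(T+1)|\calA|(M+1)^{|\calS|-1}$ arcs. The vector $\tilde\mu$ is a linear function of the incidence vector of the path. The convex hull of the vectors $\tilde\mu$ is thus a linear image of the polytope of unit flows, which needs one inequality per arc. Let $\calK$ be the sum of this hull and the $\ell_1$ ball of radius $\alpha/2$. The ball needs $2(T+1)|\calS||\calA|+1$ further inequalities. The set $\calK$ contains $\calM^T$, and each of its points is within $\ell_1$ distance $\alpha$ of $\calM^T$. Its error is at most $\alpha$.
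\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:tradeoff}]
Listing the policies gives a linear formulation of size $|\calA|^{T+1}$ and error zero. For $0<\alpha\le1/T$, Proposition~\ref{prop:grid} gives one of size $(1/\alpha)^{O(1)}$. This proves the upper bound.

For the lower bound, let $T'$ be the largest integer with $T'\le T$ and $2^{-CT'}>\alpha$. Then $T'=\Theta(\min\{T,\log(1/\alpha)\})$, and $T'$ is large when $T$ is large. Projecting a formulation on the periods $0,\ldots,T'$ gives a formulation of the same size for the horizon $T'$. Its error is no larger, since rewards for the horizon $T'$ can be extended by zero. Theorem~\ref{theo:main}, applied to the tree with one node, gives $N(T,\alpha)>2^{cT'}$.
\end{proof}

\end{document}
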